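# A trace-free proof of global convergence for a modified BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper *Using a modified secant equation for unconstrained optimization* builds a BFGS method on a safeguarded Zhang–Xu secant equation. Its main theorem states that, with a Wolfe line search, the gradient norms have lower limit zero whenever the initial level set is bounded and the gradient is Lipschitz continuous on it. Convexity is not assumed. We give a short, self-contained proof of this theorem that uses no trace recursion, potential function or angle estimate. If the gradients stayed away from zero, the matrices would grow at most linearly, and the average step size would therefore tend to zero. Such short steps would make the determinants grow faster than any polynomial, which is impossible.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

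for a continuously differentiable function $f$ with gradient $g$. A secant method for (1) maintains a symmetric positive definite matrix $B_k$ and moves according to

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k.$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Vector norms are Euclidean and matrix norms are spectral.

Powell [9] proved global convergence of the BFGS method with Wolfe steps for smooth convex functions. The examples of Dai [2] and Mascarenhas [7] show that the method can fail without convexity. Li and Fukushima [6] recovered convergence by adding a multiple of $s_k$ to $y_k$. The paper [11] combines a safeguard of this kind with the secant equation of Zhang and Xu [13], which uses function values as well as gradients. Its main result [11, Theorem 3.1] is the global convergence of the resulting method.

The proof in [11] quotes a theorem of Byrd and Nocedal [1], by which a fixed fraction of the iterations are well behaved. That theorem rests on the potential $\operatorname{tr}B-\ln\det B$. One can also use the potential directly, as Jin, Jiang and Mokhtari [5] and Ding, Jin, Yang and Zhou [3] do for convex functions. The argument of [3] adapts to the present method, and it is the shortest earlier route that we know. Powell's original proof estimates the trace and the determinant separately; see Gao and Goldfarb [4, Section 4] for a block version. For nonsmooth convex problems, Xie [12] uses principal minors of $B_k^{-1}$ and selected quadratic forms of $B_k$. All these proofs keep account of how much the negative rank-one term of the update removes from $B_k$.

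We show that this accounting is unnecessary for the theorem of [11]. To bound $B_k$ from above we simply discard the negative term, which gives $\|B_k\|=O(k)$ as long as the gradients stay away from zero. This crude bound suffices because a convergent sequence $\{f_k\}$ has the same limit as its arithmetic means.

Several ingredients are borrowed. Comparing the determinant ratio with the step size, and bounding the determinant by a polynomial in $k$, come from Powell's proof [9]. Powell [10] also showed that linear growth of $\|B_k\|$ suffices for trust region methods. Our summation by parts is the one that proves Kronecker's lemma. The contribution here is the estimate (11) for the average step size, which replaces the trace half of the classical analysis. We have not seen it used for this purpose.

Section 2 recalls the method, Section 3 proves the theorem, and Section 4 compares the proof with the earlier ones.

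## 2 Modified secant equation

Let

$$\vartheta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad \bar y_k=y_k+\rho_k\frac{\vartheta_k}{\|s_k\|^2}s_k, \tag{2}$$

where $\rho_k=e^{-\|s_k\|}$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise. We shall use only that $0\le\rho_k\le1$. For a constant $\gamma>0$, the secant equation of [11] is $B_{k+1}s_k=y_k^*$, with

$$y_k^*=\bar y_k+\gamma\|g_k\|^2s_k+\max\Big(-\frac{\bar y_k^Ts_k}{\|s_k\|^2},\,0\Big)s_k. \tag{3}$$

The associated method is as follows.

**Algorithm 1** (the modified BFGS method of [11]).

**Step 1.** Choose $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, a tolerance $\varepsilon\ge0$ and constants $0<\sigma_1<\sigma_2<1$. Put $k=0$.

**Step 2.** Stop if $\|g_k\|\le\varepsilon$.

**Step 3.** Put $d_k=-B_k^{-1}g_k$.

**Step 4.** Take any $\alpha_k>0$ that satisfies the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f_k+\sigma_1\alpha_kg_k^Td_k, \tag{4}$$

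$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k. \tag{5}$$

**Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k$ and

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*}. \tag{6}$$

**Step 6.** Increase $k$ by one and return to Step 2.

## 3 Convergence analysis

We work under the two hypotheses of [11].

**Assumption A.** The set $D=\{x: f(x)\le f(x_0)\}$ is bounded.

**Assumption B.** For some $L>0$, we have $\|g(x)-g(z)\|\le L\|x-z\|$ whenever $x,z\in D$.

Since $D$ is compact, $f$ is bounded below and $m=\max_{x\in D}\|g(x)\|$ is finite.

Two elementary lemmas come first. Their content is also needed in the earlier proofs, and we prove them to keep the paper self-contained. The first gives the bounds on $y_k^*$ used in [11], up to constants. Its proof allows the segment from $x_k$ to $x_{k+1}$ to leave $D$, which need not be convex.

**Lemma 3.1.** *Let Assumptions A and B hold, and let $x_k,x_{k+1}$ be distinct points of $D$. Then, with $M=8L+\gamma m^2$,*

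$$s_k^Ty_k^*\ge\gamma\|g_k\|^2\|s_k\|^2,\qquad \|y_k^*\|\le M\|s_k\|. \tag{7}$$

**Proof.** By (3), $s_k^Ty_k^*=\max(\bar y_k^Ts_k,0)+\gamma\|g_k\|^2\|s_k\|^2$, which gives the first inequality.

For the second, put $h(t)=f(x_k+ts_k)-(1-t)f_k-tf_{k+1}$. Then $h(0)=h(1)=0$ and $\vartheta_k=3(h'(0)+h'(1))$. If $h\ge0$ on $[0,1]$, then $h'(0)\ge0\ge h'(1)$, so

$$|h'(0)|+|h'(1)|=-y_k^Ts_k\le L\|s_k\|^2.$$

Otherwise $h$ has a negative minimum on $[0,1]$ at some $t\in(0,1)$. There $h'(t)=0$ and $x_k+ts_k\in D$, so

$$|h'(0)|+|h'(1)|\le Lt\|s_k\|^2+L(1-t)\|s_k\|^2=L\|s_k\|^2.$$

In both cases $|\vartheta_k|\le3L\|s_k\|^2$. Hence $\|\bar y_k\|\le4L\|s_k\|$, and $\|y_k^*\|\le2\|\bar y_k\|+\gamma m^2\|s_k\|\le M\|s_k\|$. ∎

The second lemma records classical properties of a single update.

**Lemma 3.2.** *If $B_k$ is symmetric positive definite and $s_k^Ty_k^*>0$, then $B_{k+1}$ is symmetric positive definite, and*

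$$\frac{\det B_k}{\det B_{k+1}}=\frac{s_k^TB_ks_k}{s_k^Ty_k^*}. \tag{8}$$

**Proof.** Let $P$ be the sum of the first two terms on the right of (6), so that $Ps_k=0$. In an orthonormal basis beginning with $s_k/\|s_k\|$, we have $P=\operatorname{diag}(0,S)$ for some symmetric $S$. If $s_k^Tv>0$, the matrix $P+vv^T/(s_k^Tv)$ has first diagonal entry $s_k^Tv/\|s_k\|^2$, and the Schur complement of this entry is $S$. So this matrix is positive definite exactly when $S$ is, and its determinant is $(s_k^Tv/\|s_k\|^2)\det S$. The choices $v=B_ks_k$ and $v=y_k^*$ give $B_k$ and $B_{k+1}$, and both claims follow. (For $n=1$, $S$ is empty and $\det S=1$.) ∎

For a continuously differentiable function that is bounded below, a step satisfying (4) and (5) exists along every descent direction [8, Lemma 3.1]. By (4), the two lemmas and induction, Algorithm 1 is therefore well defined, every $B_k$ is positive definite, and the iterates stay in $D$. In an infinite run, $\{f_k\}$ decreases to a finite limit.

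We can now prove the main theorem of [11].

**Theorem 3.1.** *Under Assumptions A and B, every infinite sequence $\{x_k\}$ generated by Algorithm 1 satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{9}$$

*In particular, the algorithm stops after finitely many iterations if $\varepsilon>0$.*

**Proof.** Suppose that (9) fails. No $g_k$ vanishes in an infinite run, so there is $\delta>0$ with $\|g_k\|\ge\delta$ for all $k$.

*The matrices grow at most linearly.* Discarding the negative semidefinite term in (6) and using (7), we get $\|B_{k+1}\|\le\|B_k\|+M^2/(\gamma\delta^2)$. Thus, for some constant $K>0$,

$$\|B_k\|\le K(k+1)\qquad\text{for all }k. \tag{10}$$

*The average step size tends to zero.* By (4) and (10),

$$f_k-f_{k+1}\ge\sigma_1\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{\sigma_1\delta^2}{K}\,\frac{\alpha_k}{k+1}.$$

Multiply by $k+1$ and average over $0\le k<N$. Since $\{f_k\}$ converges,

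$$\frac{\sigma_1\delta^2}{K}\cdot\frac1N\sum_{k=0}^{N-1}\alpha_k\le\frac1N\sum_{k=0}^{N-1}(k+1)(f_k-f_{k+1})=\frac{f_0+\dots+f_{N-1}}{N}-f_N\longrightarrow0. \tag{11}$$

*Short steps enlarge the determinant.* By (5) and Assumption B,

$$(1-\sigma_2)(-g_k^Ts_k)\le y_k^Ts_k\le L\|s_k\|^2.$$

Since $B_ks_k=-\alpha_kg_k$, relations (8) and (7) give

$$\frac{\det B_k}{\det B_{k+1}}=\frac{\alpha_k(-g_k^Ts_k)}{s_k^Ty_k^*}\le C\alpha_k,\qquad C=\frac{L}{(1-\sigma_2)\gamma\delta^2}. \tag{12}$$

Finally, $\det B_N\le\|B_N\|^n$. So (10), (12) and the inequality of arithmetic and geometric means yield

$$\left(\frac{\det B_0}{K^n(N+1)^n}\right)^{1/N}\le\left(\prod_{k=0}^{N-1}\frac{\det B_k}{\det B_{k+1}}\right)^{1/N}\le\frac CN\sum_{k=0}^{N-1}\alpha_k.$$

As $N\to\infty$, the left side tends to $1$, while the right side tends to $0$ by (11). This contradiction proves (9). ∎

## 4 Conclusion

We have proved the global convergence theorem of [11] under its own Assumptions A and B, for every symmetric positive definite $B_0$ and every choice of Wolfe steps.

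The earlier routes share with ours the bounds (7), the determinant formula (8) and one-step consequences of the Wolfe conditions. Beyond these, the potential argument in its short form [3] needs the trace recursion, a lower bound for $\operatorname{tr}B-\ln\det B$, an auxiliary ratio linking the loss of trace to the change of determinant, and a logarithmic inequality to eliminate that loss. The route of [11] further needs the selection and counting of good iterations in [1]. Powell's route needs the trace recursion and a second product estimate, for the losses of trace. Our proof replaces this work by the immediate bound (10) and the telescoping sum (11). The update formula enters the final contradiction only through (10) and (12), and neither refers to a loss of trace.

Like Theorem 3.1 itself, the argument is qualitative. It does not give the explicit rates that the potential yields for convex functions [3, 5]. We have also not addressed the separate assertion on superlinear convergence, which [11] states without proof under an additional assumption.
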